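# The Limits of Learning from Forecast Errors: Exact Minimax Constants for Forecast Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combination weights have to be learned from a short record of past errors. We determine how well this can be done when forecast errors have a factor structure and a sparse idiosyncratic precision matrix. For independent Gaussian observations in high dimensions, we find the minimax $\ell_1$ error of the weights and the minimax out-of-sample loss, including their leading constants. A debiased Factor Graphical Model attains both. The constant for the weights is unchanged when all forecasters miss the same unforecastable shock, a case that the existing theory for this model excludes. For dependent data, a simpler estimator improves the weight rate of Lee and Seregina (2020) by the square of the maximum degree.

## 1 Introduction

The optimal combination of Bates and Granger (1969) is useful only if its weights can be estimated. Estimation error is a leading explanation for the good performance of simple averages (Smith and Wallis, 2009). It is therefore natural to ask how much of this error is unavoidable.

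Lee and Seregina (2020) model $p$ forecast errors, observed over $T$ periods, as common factors plus an idiosyncratic component with a sparse precision matrix. Let the graph of this matrix have maximum degree $d$ and $s\ge d$ edges, and put $\omega=\sqrt{\log p/T}+1/\sqrt p$. Their main theorem bounds the $\ell_1$ error of the weights by $O_P(\varrho d^2s)$ for Factor Graphical Lasso and by $O_P(\varrho d^3)$ for factor nodewise regression, where $\varrho/\omega\to\infty$. Their rates for the estimated mean squared forecast error (MSFE) are $\varrho ds$ and $\varrho d^2$.

These proofs need $\iota'\Sigma^{-1}\iota/p$ to stay away from zero, where $\Sigma$ is the error covariance matrix and $\iota$ is the vector of ones. Lee and Seregina (2023) make this an explicit assumption. It forces the optimal MSFE to be $O(1/p)$, so the target must become perfectly predictable as forecasters are added. It fails when the target contains a shock that nobody can anticipate.

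This paper allows for such a shock and replaces the upper bounds with exact asymptotics. Suppose that the idiosyncratic precision matrix has eigenvalues in $[m,M]$, and that the optimal MSFE net of the shock is at most $1/(pa_0)$. We show that the minimax $\ell_1$ error of the weights is
$$
(1+o(1))\,\frac{M}{\sqrt{ma_0}}\,\frac{d\,\tau}{\sqrt T},
$$
where $\tau$ is the value of a one-dimensional linear program that involves only $p$ and $d$. It satisfies $\tau^2\sim2\log p$ when $d=p^{o(1)}$, and $\tau^2\sim(4/\pi)\log(p/d^2)$ when $d=p^{1/2-o(1)}$.

Several papers study the same weights in portfolio choice. Callot et al. (2021) obtain the rate $d^{3/2}\sqrt{\log p/T}$ without factors. Caner et al. (2023) and Lee and Seregina (2022) apply graphical models to factor residuals. Ding et al. (2021) and Chang et al. (2026) show that out-of-sample risk can approach the oracle risk when $\iota$ lies outside the span of the loadings. Shi et al. (2020) estimate combination weights under a latent group structure. On the minimax side, Cai et al. (2016) find optimal rates for sparse precision matrices, and Cai and Low (2004) and Collier et al. (2017) find them for the sum of a sparse mean vector. None of these papers gives a minimax constant for the weights.

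We make three contributions. First, we estimate the weights at rate $d\omega$ under a concentration condition that permits serial dependence, with or without a common shock. Second, in our main result, we find the exact minimax constant for the weights. Third, we find the exact relative excess MSFE. It is $(M/m)^2d^2\tau^2/T$ without a common shock. With a shock of fixed size it behaves as $\chi^2_q/T$, where $q$ is the number of factors.

Section 2 introduces the shrinkage rules that define $\tau$. Section 3 presents the factor model, Section 4 the estimators, and Section 5 the theorems. Section 6 concludes, and all proofs are in Section 7.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. Orders of vectors and matrices refer to $\|\cdot\|$ unless written $O_{\max}$. The variable $Z$ is standard normal with density $\phi$, and $\bar g(\mu)=\mathbb Eg(\mu+Z)$. Constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, do not depend on $(p,d,T)$.

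## 2 Graphical Models for Forecast Errors

Given a pilot estimate $\widehat\Theta$ of a sparse precision matrix and a sample covariance matrix $S$, the matrix $2\widehat\Theta-\widehat\Theta S\widehat\Theta$ has nearly unbiased, nearly Gaussian entries (Janková and van de Geer, 2015). Combination weights depend on weighted row sums of the precision matrix. Each row has $p$ noisy entries but at most $d$ edges. A rule applied to the standardized entries must suppress the noise, and the price is a bias on the edges.

Let $\ell=\log(p/d^2)$. Let $\mathcal G$ be the set of odd Lipschitz functions $g$ that satisfy
$$
g'(z)^2\le\min\{d,\;e^{-\ell+z^2/2}\}\quad\text{for almost every }z. \tag{2.1}
$$
The first bound controls the noise from edges, and the second controls the noise from zero entries. Define
$$
b(g)=\sup_{\mu\in\mathbb R}|\bar g(\mu)-\mu|,\qquad \tau=\inf_{g\in\mathcal G}b(g). \tag{2.2}
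$$

**Proposition 1.** *Let $d\ge2$ and $\ell\to\infty$. Then*

*(i)* $\sqrt{2\ell}-\sqrt{\log d}-o(\sqrt\ell)\le\tau\le\sqrt{2\ell}$;

*(ii)* $\displaystyle(1-o(1))\frac{4\ell}\pi\le\tau^2\le(1+o(1))\frac{4\ell}\pi\Big(1+\frac{\ell}{\pi\log d}\Big)$.

Thus $\tau\asymp\sqrt\ell$ throughout. The ratio $\tau^2/\ell$ tends to $2$ if $\log d/\log p\to0$, and to $4/\pi$ if $\log d/\log p\to1/2$.

## 3 Approximate Factor Models with a Common Shock

Let the vector of $p$ forecast errors be
$$
e_t=\sigma u_t\iota+Bf_t+\varepsilon_t,\qquad t=1,\dots,T. \tag{3.1}
$$
Here $u_t$, $f_t$ and $\varepsilon_t$ are unobserved, centered and mutually uncorrelated, with covariances $1$, $I_q$ and $\Sigma_\varepsilon=\Theta_\varepsilon^{-1}$. The term $\sigma u_t$ is the unforecastable part of the target. The factors $f_t$ are shared mistakes, to which forecasters are exposed in different degrees. Setting $\sigma=0$ gives the model of Lee and Seregina (2020).

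The error covariance is $\Sigma=\sigma^2\iota\iota'+BB'+\Sigma_\varepsilon$. Weights $x$ with $\iota'x=1$ have $\mathrm{MSFE}(x)=x'\Sigma x$, and the shock adds $\sigma^2$ to this for every such $x$. Put $\Omega=(BB'+\Sigma_\varepsilon)^{-1}$ and $a=\iota'\Omega\iota/p$. The optimal weights satisfy
$$
w=\frac{\Omega\iota}{pa},\qquad \mathrm{MSFE}(w)=\sigma^2+\frac1{pa}.
$$
We judge estimated weights by $\|\hat w-w\|_1$ and by their relative out-of-sample loss. Since $\Sigma w$ is proportional to $\iota$, this loss is
$$
\mathcal R(\hat w)=\frac{\mathrm{MSFE}(\hat w)}{\mathrm{MSFE}(w)}-1=\frac{\|B'(\hat w-w)\|^2+(\hat w-w)'\Sigma_\varepsilon(\hat w-w)}{\mathrm{MSFE}(w)}. \tag{3.2}
$$

## 4 Debiased Factor Graphical Models for Forecast Errors

Write $G=(\iota,B)$. The identity
$$
\Sigma_\varepsilon w=\iota/(pa)-BB'w \tag{4.1}
$$
shows that $w$ depends on $\Theta_\varepsilon$ only through its action on the $q+1$ columns of $G$. Algorithm 1 estimates their span and this action. Like Fan et al. (2018) and Lee and Seregina (2020), it applies a graphical model after principal components. The components are taken from cross-sectionally demeaned errors, which do not contain the shock. Step 2 uses the columnwise loss of Liu and Luo (2015) and a variant of the symmetrization of Yuan (2010).

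**Algorithm 1 (Pilot Factor Graphical Model).**

1. Let $S$ be the sample second-moment matrix and $Q_0=I-\iota\iota'/p$. Let $U$ and $\Lambda$ contain the $q$ leading eigenvectors and eigenvalues of $Q_0SQ_0$. Set
$$V=(\iota/\sqrt p,\,U),\qquad Q=I-VV',\qquad h=\big(p^{-1/2},\,-p^{-1}\iota'SU\Lambda^{-1}\big)'.$$
2. For each $j$, let $\tilde\theta_j$ minimize $\frac12x'QSQx-x_j+\lambda\|x\|_1$ over $\|x\|_1\le M\sqrt{d+1}$. Let $\widehat\Theta$ be a symmetric matrix whose columns minimize $\max_j\{\|\hat\theta_j-\tilde\theta_j\|_1+\sqrt d\,\|\hat\theta_j-\tilde\theta_j\|\}$.
3. Define $\mathcal W(\Psi)=\Psi(V'\Psi)^{-1}h$ and return $\hat w^{(0)}=\mathcal W(\widehat\Theta V)$.

The weights $\mathcal W(\Psi)$ always sum to one. To refine them, take $g_0\in\mathcal G$ with $b(g_0)\le(1+o(1))\tau$, and set $g(z)=\operatorname{sign}(z)\,g_0((|z|-3)_+)$.

**Algorithm 2 (Debiased Factor Graphical Model).** Split the sample into $K\ge3$ equal folds $\mathcal T_1,\dots,\mathcal T_K$, indexed cyclically. Carry out Steps 1–4 for each $i$.

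1. Run Algorithm 1 on $\mathcal T_{i+1}$.
2. On the folds other than $\mathcal T_i$ and $\mathcal T_{i+1}$, regress $e_t$ on $V'e_t$. Let $S_*$ be the residual cross-product matrix divided by $n=(1-2/K)T-q-1$. Set $\widehat\Gamma=\widehat\Theta S_*\widehat\Theta$ and $\check\Theta=2\widehat\Theta-\widehat\Gamma$.
3. Define $\Theta^\sharp$ by $\theta^\sharp_{jj}=\hat\theta_{jj}$ and, for $j\ne k$,
$$\theta^\sharp_{jk}=s_{jk}\,g(\check\theta_{jk}/s_{jk}),\qquad s_{jk}=\frac{\{\hat\gamma_{jj}(\hat\theta_{kk}-\hat\theta_{jk}^2/\hat\theta_{jj})/n\}^{1/2}}{1+1/(3\sqrt{\log p})}.$$
Define $\Theta^\flat$, for all $j$ and $k$, by
$$\theta^\flat_{jk}=\check\theta_{jk}-n^{-1/2}e^{\hat\theta_{jj}\hat\theta_{kk}/2}\sin(\sqrt n\,\check\theta_{jk}).$$
Set $\tilde w=\mathcal W(Q\Theta^\sharp V+VV'\Theta^\flat V)$.
4. On $\mathcal T_i$, regress $\tilde w'e_t$ on $U'e_t$, with coefficient vector $\hat\alpha$. Set $\hat w_i=\tilde w-U\hat\alpha$.

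Return $\hat w=K^{-1}\sum_i\hat w_i$ and $\widehat{\mathrm{MSFE}}=T^{-1}\sum_i\sum_{t\in\mathcal T_i}(\hat w_i'e_t)^2$.

The two matrices in Step 3 have different roles. The first gives nearly optimal row sums. The second estimates the small matrix $V'\Theta_\varepsilon V$ at a faster rate, so that the normalization in $\mathcal W$ does not inflate the constant. Its sine term cancels the small dense distortion left by the factors, and is related to the Fourier method of Jin (2008). Step 4 is a regression in the spirit of Granger and Ramanathan (1984), which corrects the remaining factor exposure. The rotation of folds is cross-fitting (Chernozhukov et al., 2018).

### 4.1 The Choice of the Tuning Parameters

We take $\lambda=C_\lambda\omega$, where $C_\lambda$ is sufficiently large in terms of the constants in Section 5.1. The number of folds is fixed, and $q$, $d$ and $M$ are treated as known. If $d=p^{o(1)}$, the rule $g_0$ can be soft thresholding at $\sqrt{2\ell}$. Section 7.1 constructs explicit rules for $d=p^{1/2-o(1)}$. In between, $g_0$ is an approximate solution of (2.2), which does not depend on the data.

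## 5 Asymptotic Properties

### 5.1 Assumptions

Fix $q\ge1$, $0<a_0<m<M$, and $C_0\ge4q/(1-a_0/m)$. Let $\mathcal P$ be the class of models (3.1) with the following properties.

**(A.1)** (Sparse idiosyncratic precision) The eigenvalues of $\Theta_\varepsilon=(\theta_{jk})$ lie in $[m,M]$. Each row has at most $d\ge1$ nonzero off-diagonal entries.

**(A.2)** (Pervasive factors) $\|B\|_{\max}\le C_0$, $B'B\succeq(p/C_0)I_q$, and $0\le\sigma\le C_0$.

**(A.3)** (Diversifiable mistakes) $a\ge a_0$.

When $\sigma=0$, (A.3) is Assumption A.1(ii) of Lee and Seregina (2023). For fixed $\sigma>0$ their assumption fails, because $\iota'\Sigma^{-1}\iota\le\sigma^{-2}$.

Our first theorem needs only entrywise concentration. Let $z_t$ stack $u_t$, $f_t$, $\varepsilon_t$, $\Theta_\varepsilon\varepsilon_t$ and $G'\varepsilon_t/\sqrt p$. This vector has $O(p)$ coordinates, each with bounded variance.

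**(B.1)** With probability tending to one, $\|T^{-1}\sum_tz_tz_t'-\mathbb Ez_tz_t'\|_{\max}\le C\sqrt{\log p/T}$.

This is the condition that Lee and Seregina (2020) impose on $e_t$, applied to a longer vector. It does not require independence or normality. Exact constants do depend on the sampling law, and for them we assume the following.

**(C.1)** The vectors $(u_t,f_t',\varepsilon_t')'$ are Gaussian and independent over time.

**(C.2)** $d\to\infty$, $d\log p=o(\sqrt T)$, and $T=O(p)$.

By Bernstein's inequality and a union bound, (C.1)–(C.2) imply (B.1) on each fold. The upper bounds below hold along every sequence of models that satisfies the assumptions, and hence uniformly.

### 5.2 Convergence and Optimality of Forecast Combination Weights and MSFE

**Theorem 1.** *Assume (A.1)–(A.3), (B.1), and $d\omega\to0$. Then Algorithm 1 satisfies $\|\hat w^{(0)}-w\|_1=O_P(d\omega)$. If $\sigma=0$, then also $h'(V'\widehat\Theta V)^{-1}h/\mathrm{MSFE}(w)-1=O_P(d\omega)$.*

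Compared with the rate $\varrho d^3$, this gains a factor of $d^2$. It also weakens the condition for consistency from $d^3\omega\to0$ to $d\omega\to0$. The next theorem is our main result. Put
$$\rho_T=d\tau/\sqrt T.$$

**Theorem 2.** *Assume (C.1)–(C.2) and fix $\epsilon\in(0,1)$.*

*(i) If $K/(K-2)<(1+\epsilon)^2$, then Algorithm 2 satisfies*
$$\sup_{\mathcal P}\Pr\Big(\|\hat w-w\|_1>(1+\epsilon)\frac{M}{\sqrt{ma_0}}\rho_T\Big)\to0.$$

*(ii) With the infimum taken over all estimators,*
$$\inf_{\breve w}\sup_{\mathcal P}\Pr\Big(\|\breve w-w\|_1>(1-\epsilon)\frac{M}{\sqrt{ma_0}}\rho_T\Big)\to1.$$
*This remains true if $B$ is known and $\sigma$ is fixed at any known value in $[0,C_0]$.*

In the worst case, then, neither the common shock nor ignorance of the loadings has a first-order cost for the weights. The shock does change the relative loss.

**Theorem 3.** *Assume (A.1)–(A.3) and (C.1)–(C.2). Let $\hat w$ be the output of Algorithm 2, and let $\breve w$ range over all estimators whose entries sum to one.*

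*(i)* $\displaystyle\mathcal R(\hat w)\le(1+o_P(1))\frac{K}{K-2}\,\frac{(M/m)^2\rho_T^2}{1+pa\sigma^2}+O_P(1/T)$.

*(ii) Over the models in $\mathcal P$ with $\sigma=0$, and for every $\epsilon>0$,*
$$\inf_{\breve w}\sup\Pr\big(\mathcal R(\breve w)>(1-\epsilon)(M/m)^2\rho_T^2\big)\to1.$$

*(iii) If $\sigma>0$ is fixed, then $T\,\mathcal R(\hat w)\to\chi^2_q$ in distribution. Over the models in $\mathcal P$ with this $\sigma$, and for every $x>0$,*
$$\liminf\,\inf_{\breve w}\sup\Pr\big(T\,\mathcal R(\breve w)>x\big)\ge\Pr(\chi^2_q>x).$$

*(iv) For some $N_T\to N(0,2)$ in distribution,*
$$\frac{\widehat{\mathrm{MSFE}}}{\mathrm{MSFE}(w)}-1=\frac{N_T}{\sqrt T}+O_P\Big(\frac{\rho_T^2}{1+p\sigma^2}\Big).$$

Since $1/T=o(\rho_T^2)$ and $K$ can be any fixed number, parts (i) and (ii) identify the minimax loss without a shock as $(M/m)^2\rho_T^2$. With a shock of fixed size, part (iii) shows that combining $p$ forecasts costs only as much as estimating $q$ regression coefficients. Part (iv) replaces the earlier MSFE rate $\varrho d^2$ by $T^{-1/2}+d^2\ell/T$ or better.

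## 6 Conclusions

We have determined the smallest attainable error of forecast combination weights in the Factor Graphical Model, and the resulting out-of-sample loss, up to a factor $1+o(1)$. One estimator attains both, without knowing whether the target has an unforecastable component.

The exact results are proved for independent Gaussian observations under (C.2). For dependent data we have only the rate in Theorem 1. The estimators use the degree bound $d$. When $\log d/\log p$ has a limit strictly between $0$ and $1/2$, we have the characterization (2.2) and the bounds of Proposition 1, but no closed form for $\tau$.

## 7 Appendix

We start with four lemmas. Inequalities are understood to hold for large $T$. Two standard facts are used repeatedly:

- The spectral norm is at most the largest absolute row or column sum.
- The Gaussian Poincaré inequality gives $\operatorname{Var}F(Y)\le\|\operatorname{Cov}Y\|\,\mathbb E\|\nabla F(Y)\|^2$.

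Under (C.2) we have $\ell\to\infty$, $\omega\asymp\sqrt{\log p/T}$, and $\log p=\ell+2\log d=o(d\ell)$. Together with Proposition 1, whose proof does not use the lemmas, this gives
$$
d\omega^2=o(T^{-1/2}),\qquad \delta_T:=d/\sqrt T+\sqrt d\,\omega=o(\rho_T). \tag{7.1}
$$

**Lemma 1.** *Assume (A.1)–(A.3) and $d\omega\to0$. On the event in (B.1):*

*(a) $\|QG\|_{\max}\lesssim\omega$, $\|(V'G)^{-1}\|+\|(U'B)^{-1}\|\lesssim p^{-1/2}$, and $\|h-V'w\|\lesssim\omega/\sqrt p$.*

*(b) The matrix $\Delta=\widehat\Theta-\Theta_\varepsilon$ has columns of norm $O(\sqrt d\,\omega)$, and $\|\Delta\|\lesssim d\omega$.*

*(c) If $E=\Psi-\Theta_\varepsilon V$ has norm at most $m/2$, then*
$$\|\mathcal W(\Psi)-w\|\le\frac{\|E\|}{\sqrt{pma}}+C\,\frac{\|V'E\|+\omega}{\sqrt p}.$$

*Proof.* Since $w'\Sigma_\varepsilon w\le1/(pa)$, we have $\|w\|\lesssim p^{-1/2}$ and $\|\Sigma_\varepsilon w\|\le(pma)^{-1/2}$. Also
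$$pa=\min_x\{(\iota-Bx)'\Theta_\varepsilon(\iota-Bx)+\|x\|^2\}.$$
Inserting the least-squares coefficient gives $pa_0\le M\operatorname{dist}(\iota,\operatorname{span}B)^2+C_0$. Hence all singular values of $G$, and of $B_0=Q_0B$, are of order $\sqrt p$.

(a) By (B.1), $\|S-\Sigma\|_{\max}\lesssim\omega$. So $\|Q_0SQ_0-B_0B_0'\|\lesssim p\omega$, the eigenvalues in $\Lambda$ are of order $p$, and $U'\iota=0$. Moreover,
$$U\Lambda=B_0B_0'U+Q_0(S-\Sigma)U+Q_0\Sigma_\varepsilon U=B_0B_0'U+O_{\max}(\omega\sqrt p).$$
Thus $V=GH+O_{\max}(\omega/\sqrt p)$ with $\|H\|\lesssim p^{-1/2}$. In particular $\|V\|_{\max}\lesssim p^{-1/2}$, so $Q$ has bounded absolute row sums.

From $I=V'GH+O(\omega)$ we obtain $\|(V'G)^{-1}\|\lesssim p^{-1/2}$ and $\|H^{-1}\|\lesssim\sqrt p$. The matrix $V'G$ is block triangular, so $(U'B)^{-1}$ is a block of its inverse. Next, $QG=Q(GH-V)H^{-1}=O_{\max}(\omega)$. Finally, $U'SQ_0=\Lambda U'$ and $U'\Sigma w=0$ give
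$$U'w+\Lambda^{-1}U'S\iota/p=\Lambda^{-1}U'(S-\Sigma)w=O(\omega/\sqrt p).$$

(b) Let $D=T^{-1}\sum_t\varepsilon_t\varepsilon_t'-\Sigma_\varepsilon$. By (a) and (B.1),
$$QSQ=Q(\Sigma_\varepsilon+D)Q+O_{\max}(\omega^2)=\Sigma_\varepsilon+O_{\max}(\omega).$$
The $j$th column $\theta_j$ of $\Theta_\varepsilon$ has $\|\theta_j\|_1\le M\sqrt{d+1}$, so $\|V'\theta_j\|\lesssim\sqrt{d/p}$. Also $\|D\theta_j\|_{\max}\lesssim\omega$, and the expansion of $V$ gives $\|DV\|_{\max}\lesssim\omega+\omega^2\sqrt p$. Hence $QDQ\theta_j=O_{\max}(\omega)$.

If $1_j$ is the $j$th unit vector, then $Q\Sigma_\varepsilon Q\theta_j-1_j=-VV'1_j-Q\Sigma_\varepsilon VV'\theta_j=O(\sqrt{d/p})$. Therefore
$$QSQ\theta_j-1_j=O_{\max}(\omega)+O(\sqrt d\,\omega).$$
For $x=\tilde\theta_j-\theta_j$ and large $C_\lambda$, comparing objective values yields
$$x'QSQx+\lambda\|x\|_1\le C\sqrt d\,\omega\|x\|.$$
So $\|x\|_1\lesssim\sqrt d\|x\|$, and then $x'QSQx\ge(1/M-Cd\omega)\|x\|^2$. This gives $\|x\|\lesssim\sqrt d\,\omega$ and $\|x\|_1\lesssim d\omega$. Both bounds pass to the columns of $\Delta$, because $\Theta_\varepsilon$ is a candidate in the symmetrization. As $\Delta$ is symmetric, $\|\Delta\|\lesssim d\omega$.

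(c) By (4.1), $\Sigma_\varepsilon w=Gx$ for some $x$, and $\|x\|\lesssim1/p$. Put $y=V'\Sigma_\varepsilon w$. Part (a) gives $w=\Theta_\varepsilon Vy+O(\omega/\sqrt p)$ and $h=V'\Psi y-V'Ey+O(\omega/\sqrt p)$. Since $\|(V'\Psi)^{-1}\|\le2/m$,
$$\mathcal W(\Psi)=w+Ey+O\big((\|V'E\|+\omega)/\sqrt p\big).$$
Now use $\|y\|\le(pma)^{-1/2}$. ∎

**Lemma 2.** *Assume (C.2). Let $\bar g_v(\mu)=\mathbb Eg(\mu+vZ)$, where $1\le v\le1+1/(2\sqrt{\log p})$.*

*(a) $|\bar g_v(\mu)-\mu|\le b(g_0)+4$ for all $\mu$.*

*(b) For $|\mu|\le1$, we have $\mathbb Eg'(\mu+vZ)^2\lesssim e^{-\ell}$. Moreover $\bar g_v'(\mu)$, $\bar g_v''(\mu)$ and $\partial_v\bar g_v'(\mu)$ are $O(e^{-\ell/2})$.*

*Proof.* (a) Let $g_+=g_01_{[0,\infty)}$. For $\mu\le0$, (2.1) gives $|\bar g_+(\mu)|\le\int_0^\infty|g_0|\phi=o(1)$. Since $\bar g_0(\mu)=\bar g_+(\mu)-\bar g_+(-\mu)$, we get $|\bar g_+(\mu)-\mu_+|\le b(g_0)+o(1)$ everywhere. The case $v=1$ follows from $\bar g(\mu)=\bar g_+(\mu-3)-\bar g_+(-\mu-3)$, where one term is $o(1)$. A larger $v$ only averages the bias over $\mu$.

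(b) If $|Z|\le\sqrt{2\log p}$, then $|\mu+vZ|-3\le|Z|-1$. Hence
$$\mathbb Eg'(\mu+vZ)^2\le e^{-\ell}\,\mathbb Ee^{(|Z|-1)_+^2/2}+d/p\lesssim e^{-\ell}.$$
The three derivatives are the expectations of $g'(\mu+vZ)$ times $1$, $Z/v$ and $(Z^2-1)/v$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Under (A.1)–(A.3) and (C.1)–(C.2):*

*(a)* $\|(\Theta^\sharp-\Theta_\varepsilon)V\|\le(1+o(1))Md\tau/\sqrt n+O_P(\delta_T)$.

*(b)* $\|V'(\Theta^\flat-\Theta_\varepsilon)V\|=O_P(\delta_T)$.

*Proof.* Condition on a pilot fold for which Lemma 1 holds.

*Removing the factors.* We have $e_t-G(V'G)^{-1}V'e_t=\varepsilon_t-G(V'G)^{-1}V'\varepsilon_t$. Split $\varepsilon_t$ into its regression on $V'\varepsilon_t$ and a residual, which is independent of $(V'\varepsilon_t,V'e_t)$. This shows that
$$\operatorname{Cov}(e_t\mid V'e_t)=\Sigma_\varepsilon+LJL',\qquad L=\big(\Sigma_\varepsilon V,\;G(V'G)^{-1}\big),$$
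where $J$ is symmetric and $\|L\|+\|J\|\lesssim1$. Put $W=\widehat\Theta L$.

A Gaussian residual cross-product matrix is Wishart. We may therefore write $\widehat\Gamma=X'X/n$, where $X$ has $n$ independent $N(0,\Gamma)$ rows and $\Gamma=\widehat\Theta\Sigma_\varepsilon\widehat\Theta+WJW'$. Expanding,
$$2\widehat\Theta-\Gamma=\Theta_\varepsilon+R,\qquad R=-\Delta\Sigma_\varepsilon\Delta-WJW'.$$
The matrix $\Theta_\varepsilon L$ has rows of norm $O(\sqrt{d/p})$ and Frobenius norm $O(1)$. For $\Delta L$ these orders are $\sqrt d\,\omega$ and $d\omega$. So the rows of $W$ satisfy $\sum_j\|W_j\|^4\lesssim d/p+d^3\omega^4\lesssim d/T$. Up to a constant, this bounds the Frobenius norm of the entrywise square of $WJW'$. The rows of $\Delta\Sigma_\varepsilon\Delta$ have squared norm $O(d^3\omega^4)$. Consequently,
$$
\|R\|+\|\Gamma\|\lesssim1,\quad\|R\|_{\max}=o(T^{-1/2}),\quad\|R\circ R\|\lesssim d/T,\quad\|\Gamma-\Theta_\varepsilon\|_{\max}\lesssim\sqrt d\,\omega. \tag{7.2}
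$$

For fixed $j$, decompose the columns of $X$ as
$$
X_k=\frac{\gamma_{jk}}{\gamma_{jj}}X_j+N_k\frac{X_j}{\|X_j\|}+Y_k,\qquad Y_k'X_j=0. \tag{7.3}
$$
Given $X_j$, the vector $N$ is centered Gaussian, with covariance at most $\Gamma$ and variances $\gamma_{kk}-\gamma_{jk}^2/\gamma_{jj}$. It is independent of the $Y_k$, which satisfy $\mathbb E\|\sum_ky_kY_k\|^2\lesssim n\|y\|^2$. With $c_j=\hat\gamma_{jj}/\gamma_{jj}$ and $\tilde R=R+\operatorname{diag}(1-c_j)\Gamma$,
$$
\check\theta_{jk}=\theta_{jk}+\tilde R_{jk}-\|X_j\|N_k/n. \tag{7.4}
$$

*Part (a).* With probability tending to one, $|c_j-1|\le C\omega$ for every $j$. The $j$th of these events depends only on $X_j$, and we work on it when treating row $j$. Then
$$\|\tilde R\|\lesssim1,\qquad|\tilde R_{jk}|\le o(T^{-1/2})+C\omega|\theta_{jk}|,\qquad c/\sqrt n\le s_{jk}\le(1+o(1))M/\sqrt n.$$
Let $v_{jk}$ be the conditional standard deviation of $\check\theta_{jk}/s_{jk}$, and let $v_k=(1+1/(3\sqrt{\log p}))(\gamma_{kk}/\hat\theta_{kk})^{1/2}$. Both lie in the range of Lemma 2, because $\sqrt d\,\omega=o(1/\sqrt{\log p})$. Also $|v_{jk}-v_k|\lesssim\gamma_{jk}^2+\hat\theta_{jk}^2$.

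Let $A_{jk}=\mathbb E(\theta^\sharp_{jk}\mid X_j)-\theta_{jk}$. The diagonal entries are $O(\sqrt d\,\omega)$. On an edge, Lemma 2(a) gives
$$|A_{jk}|\le(1+o(1))M\tau/\sqrt n+|\tilde R_{jk}|.$$
On a non-edge, $A_{jk}=s_{jk}\bar g_{v_{jk}}(\tilde R_{jk}/s_{jk})$. Taylor expansion, Lemma 2(b) and $e^{-\ell/2}T\omega^2\lesssim1$ give
$$A_{jk}=\bar g'_{v_k}(0)\tilde R_{jk}+O\big(\sqrt T R_{jk}^2+T^{-1/2}(\gamma_{jk}^2+\hat\theta_{jk}^2)\big).$$
The matrix $\tilde R\operatorname{diag}(\bar g'_{v_k}(0))$ has norm $O(d/\sqrt p)$. Subtract it from $A$. Bound the term in $R_{jk}^2$ by (7.2), and all other terms by row and column sums. The result is
$$\|A\|\le(1+o(1))Md\tau/\sqrt n+O(\delta_T).$$

Now let $y$ be a column of $V$. By (7.4) and the Poincaré inequality,
$$\sum_j\operatorname{Var}\Big(\sum_k\theta^\sharp_{jk}y_k\,\Big|\,X_j\Big)\lesssim\frac1n\sum_ky_k^2\sum_{j\ne k}\mathbb E\big(g'(\check\theta_{jk}/s_{jk})^2\mid X_j\big)\lesssim\frac{pe^{-\ell}+d^2}{n}.$$
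This is $O(d^2/T)$. Markov's inequality gives $(\Theta^\sharp-\Theta_\varepsilon-A)V=O_P(d/\sqrt T)$, which proves (a).

*Part (b), mean.* Let $D_{jk}=1+\gamma_{jj}\gamma_{kk}/n$. The Wishart characteristic function gives
$$\mathbb Ee^{-\mathrm i\sqrt n\hat\gamma_{jk}}=\Big(D_{jk}+\frac{2\mathrm i\gamma_{jk}}{\sqrt n}-\frac{\gamma_{jk}^2}n\Big)^{-n/2}=D_{jk}^{-n/2}e^{-\mathrm i\sqrt n\gamma_{jk}/D_{jk}}+O(\gamma_{jk}^2).$$
Put $F_{jk}=e^{\hat\theta_{jj}\hat\theta_{kk}/2}D_{jk}^{-n/2}$ and $R^*_{jk}=R_{jk}+\gamma_{jk}(1-1/D_{jk})$. Using $|\sin x-x|\le x^2$,
$$
\begin{aligned}
\mathbb E\theta^\flat_{jk}-\theta_{jk}&=R_{jk}-n^{-1/2}F_{jk}\sin\big(\sqrt n(\theta_{jk}+R^*_{jk})\big)+O(\gamma_{jk}^2/\sqrt n)\\
&=R_{jk}-F_{jk}R^*_{jk}+O\big(\sqrt nR_{jk}^2+n^{-1/2}(1\{\theta_{jk}\ne0\}+\gamma_{jk}^2)\big).
\end{aligned}
$$
The matrix of remainders has norm $O(d/\sqrt T)$.

For the leading term, use the Schur multiplier norm $\|H\|_*=\sup_{\|Y\|\le1}\|H\circ Y\|$. It is submultiplicative under $\circ$, and $\|xy'\|_*\le\|x\|_{\max}\|y\|_{\max}$. Expanding in entrywise power series gives $\|F-\iota\iota'\|_*\lesssim\sqrt d\,\omega$ and $\|(1-1/D_{jk})_{jk}\|_*\lesssim1/n$. Hence $\|\mathbb E\Theta^\flat-\Theta_\varepsilon\|\lesssim\delta_T$.

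*Part (b), variance.* We claim that for every fixed vector $y$,
$$
\mathbb E\Big\|\sum_ky_k\cos(\sqrt n\check\theta_{jk})X_k\Big\|^2\lesssim n\|y\|^2. \tag{7.5}
$$
Insert (7.3). The first term obeys the bound because the rows of $\Gamma$ have bounded norm. The third obeys it because the cosines depend only on $(X_j,N)$.

For the second term, write $\sqrt n\check\theta_{jk}=\alpha_k-\beta N_k$ as in (7.4). Here $\mathbb E\|\alpha\|^2\lesssim n$ and $\mathbb E\beta^2\lesssim1$. Given $X_j$, the sum $\sum_ky_kN_k\cos(\alpha_k-\beta N_k)$ has mean
$$\sum_ky_k\sin\alpha_k\,\mathbb E(N_k\sin\beta N_k\mid X_j)=O(\|y\|\|\alpha\|).$$
By the Poincaré inequality, its conditional variance is $O((1+\beta^2)\|y\|^2)$. This proves (7.5).

For unit vectors $x$ and $y$, the gradient of $x'\Theta^\flat y$ with respect to $X_j$ is
$$-\frac1n\sum_k(x_jy_k+x_ky_j)\big(1-e^{\hat\theta_{jj}\hat\theta_{kk}/2}\cos(\sqrt n\check\theta_{jk})\big)X_k.$$
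By (7.5) and the Poincaré inequality, $\operatorname{Var}(x'\Theta^\flat y)\lesssim1/n$. Apply this to the columns of $V$. ∎

The last lemma turns (2.2) into a family of hard distributions. The duality between bias–variance programs and two-point bounds comes from Donoho and Liu (1991) and Polyanskiy and Wu (2019). Their general bounds lose constant factors, so we give a direct argument.

**Lemma 4.** *Assume (C.2). Fix $\epsilon\in(0,1/4)$, let $\alpha\asymp d/p$, and put $t_0=\tau-\epsilon\sqrt\ell$. There are finite measures $\pi_{-1},\pi_0,\pi_1$ on $\{|\mu|\le C\sqrt{\log p}\}$ with the following properties.*

*(a) The measure $\pi_{-i}$ is the reflection of $\pi_i$. The total masses satisfy $|\pi_0|\to0$ and $|\pi_1|\to1$, and $\int\mu\,d\pi_1\sim t_0$.*

*(b) The densities $P_i=(1-\alpha|\pi_i|)\phi+\alpha\,\phi*\pi_i$ have squared Hellinger distances $H^2(P_{\pm1},P_0)=o(1/p)$.*

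*Proof.* Fix $\beta\in(1-\epsilon^2/16,1)$. Let $\eta$ be the normal density with mean $t_0$ and variance $\beta^2/(1-\beta^2)$. Then $\bar\eta$ is normal with variance $1/(1-\beta^2)$. Put $\kappa=e^\ell\phi+\bar\eta/d$.

By Jensen's inequality, $\mathcal Af=\bar f$ is a bounded operator from $L^2(\kappa)$ to $L^2(\eta)$. Define
$$\psi=(I+\mathcal A\mathcal A^*)^{-1}1,\qquad f=\mathcal A^*\psi=\frac{\phi*(\psi\eta)}\kappa.$$
Then $\bar f=1-\psi$, and
$$
\delta:=\int(1-\psi)^2\eta+\int\frac{(\phi*(\psi\eta))^2}\kappa=\int\bar f^{\,2}\eta+\int f^2\kappa=\int\bar f\eta. \tag{7.6}
$$
In particular $0<\delta\le1$.

*Step 1: $\delta\to0$.* Suppose that $\delta$ stays away from zero along a subsequence. We construct a rule in $\mathcal G$ with bias below $\tau$.

We have $\int|f|\phi\le e^{-\ell/2}$, and $\phi(z-\mu)\le\phi(z)$ when $z$ and $\mu$ have opposite signs. So replacing $f$ by $f1_{[0,\infty)}$ changes $\bar f$ to $\bar f1_{[0,\infty)}+O(e^{-\ell/2})$. Since $t_0\to\infty$, after rescaling we may assume that $f$ vanishes on $(-\infty,0)$, that $\int\bar f\eta=1$, and that $\int\bar f^{\,2}\eta+\int f^2\kappa\lesssim1$.

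Let $s=\epsilon\sqrt\ell/2$ and $u(z)=t_0+\beta(z-t_0)$. Define a signed mixture of soft thresholding rules by
$$g_+(x)=\int f(z)\,(x-s-u(z))_+\,\bar\eta(z)\,dz,\qquad g_*(x)=g_+(x)-g_+(-x).$$
If $\mu$ has density $\eta$ and $z=\mu+Z$, then $t_0+(\mu-t_0)/\beta$ is $N(u(z),1)$ given $z$. Therefore, uniformly in $x$,
$$\bar g_+(x)=\int\bar f(\mu)\Big(x-s-t_0-\frac{\mu-t_0}\beta\Big)_+\eta(\mu)\,d\mu=(x-s-t_0)_++O(1).$$
Thus $b(g_*)\le t_0+s+O(1)<\tau$.

It remains to check (2.1). The function $g_+$ vanishes for $x\le s$. For $x>s$, the Cauchy–Schwarz inequality gives
$$g_+'(x)^2\lesssim\int_{\{z\ge0:\,u(z)<x-s\}}\bar\eta^2/\kappa.$$
This integral is at most $d\int\bar\eta^2/(de^\ell\phi+\bar\eta)$. Since $t_0\le(\sqrt2-\epsilon)\sqrt\ell$, we have $e^\ell\phi(t_0+y)\to\infty$ for each fixed $y$. By dominated convergence, $g_+'(x)^2=o(d)$ uniformly in $x$.

Next, completing the square shows that
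$$z^2/2-(1-\beta^2)(z-t_0)^2\le u(z)^2/2+(1-\beta)\ell.$$
Using $\kappa\ge e^\ell\phi$, we obtain
$$g_+'(x)^2\lesssim e^{-\beta\ell}\int_0^{x-s}e^{u^2/2}du\lesssim e^{(1-\beta)\ell-s^2/2}\,e^{-\ell+x^2/2}.$$
The first factor on the right tends to zero. So $g_*\in\mathcal G$, which contradicts (2.2).

*Step 2: the measures.* Let $\pi_0$ be the sum of $(\max(-\psi,0)+\sqrt\delta)\eta$ and its reflection. Let $\pi_1=\pi_0+\psi\eta$, and let $\pi_{-1}$ be its reflection. These measures are nonnegative, and (a) follows from (7.6) and $\delta\to0$.

We have $P_0\ge\phi/2+\alpha\sqrt\delta\,\bar\eta\gtrsim\sqrt\delta\,(d^2/p)\kappa$ and $P_1-P_0=\alpha\{\phi*(\psi\eta)-\phi\int\psi\eta\}$. Hence
$$H^2(P_1,P_0)\le\int\frac{(P_1-P_0)^2}{P_0}\lesssim\alpha^2\Big(\frac{p\sqrt\delta}{d^2}+1\Big)=o(1/p).$$
Finally, restrict the measures to $|\mu|\le C\sqrt{\log p}$. For large $C$, the Cauchy–Schwarz inequality shows that the mass and first absolute moment removed are $O(1/p)$. Each $P_i$ moves by $O(\alpha/p)$ in total variation, so (a) and (b) persist. ∎

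### 7.1 Proof of Proposition 1

*Part (i).* Soft thresholding at $\sqrt{2\ell}$ belongs to $\mathcal G$, which gives the upper bound. For the lower bound, fix a small $\epsilon>0$ and let $z=(1-\epsilon)\sqrt{2\ell}$. If $g\in\mathcal G$ and $0\le\mu\le z-\sqrt{\log d}-\epsilon\sqrt\ell$, then
$$|\bar g'(\mu)|\le e^{-\ell/2+z^2/4}+\sqrt d\,\Pr\big(|Z|>\sqrt{\log d}+\epsilon\sqrt\ell\big)=o(1).$$
So $b(g)\ge(1-o(1))\mu$ throughout this range.

*Part (ii), lower bound.* Take $g\in\mathcal G$ with $b(g)\le\tau+1$. By (2.1), $\bar g$ is entire and $|\bar g'(\zeta)|\le\sqrt2e^{-\ell/2+|\zeta|^2/2}$. Since $\bar g$ is odd, $\bar g(\zeta)/\zeta=H(\zeta^2/2)$ for an entire function $H$ with $|H(x)|\le\sqrt2e^{-\ell/2+|x|}$. This bound and the bias bound give $|H|\le C$ on $[0,\infty)$.

The Laplace transform $\mathcal L(s)$ of $H$ is bounded by $C/\operatorname{Re}s$ in the right half-plane. Rotating the ray of integration extends it to $|s|>1$, where it is bounded by $\sqrt2e^{-\ell/2}/(|s|-1)$. The Borel–Pólya formula (Boas, 1954, Chapter 5) states that $H(x)=(2\pi\mathrm i)^{-1}\oint\mathcal L(s)e^{sx}ds$ for a contour enclosing the singularities of $\mathcal L$.

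Consider the right half of the disk with center $\epsilon^2$ and radius $1+\epsilon$. The harmonic measure of its arc is $(4/\pi)\operatorname{Re}\arctan((s-\epsilon^2)/(1+\epsilon))$. On the chord $\operatorname{Re}s=\epsilon^2+\epsilon$, this is at least $(4/\pi)\arctan(\epsilon/(1+\epsilon))$. Apply the maximum principle to $\log|\mathcal L|$, and integrate over this chord and the part of the circle to its left. For $x\ge0$,
$$|H(x)|\le C_\epsilon\exp\Big\{(\epsilon+\epsilon^2)x-\frac{2\ell}\pi\arctan\frac\epsilon{1+\epsilon}\Big\}.$$
For any $0<c<4/\pi$, a small $\epsilon$ gives $H(c\ell/2)\to0$. Hence $b(g)\ge(1-o(1))\sqrt{c\ell}$.

*Part (ii), upper bound.* Put $L=\log d$. If $\ell>2L$, the claim follows from (i), so assume $\ell\le2L$. Fix $r\in(0,1)$, let $x_0=2\ell/(\pi r^2)$, and define
$$H(x)=\frac1{2\pi\mathrm i}\int\exp\{sx-rx_0\arctan(s/r)\}\,\frac{ds}s.$$
The integral runs over the right semicircle from $-\mathrm ir$ to $\mathrm ir$. Moving the contour to the imaginary axis gives
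$$
H(x)=\frac12+\frac1\pi\int_0^r\sin\big(y(x-x_0)-\varphi(y)\big)\frac{dy}y, \tag{7.7}
$$
where $\varphi(y)=x_0\{r\operatorname{artanh}(y/r)-y\}$ is $O(\ell y^3)$ for $y\le r/2$.

Let $X^2=L^2+L\zeta^2$ and $F(\zeta)=H(X-L)+H(-X-L)$. This is an even entire function of $\zeta$, real on the real line. It satisfies
$$
|F(\zeta)|\le e^{-\ell/(2r)+r|\zeta|^2/2},\qquad|F(\zeta)|\le C\ell\,e^{r\sqrt L|\operatorname{Im}\zeta|}. \tag{7.8}
$$

For the first bound, note that $\operatorname{Re}\arctan(s/r)=\pi/4$ on the semicircle and that $L|\zeta|^2=|X-L||X+L|$. If $\operatorname{Re}X\ge L$, then $|X-L|\le|\zeta|^2/2$. Otherwise $\operatorname{Re}\{s(X-L)\}\le r|\operatorname{Im}X|\le r|\zeta|^2/2$, because $|X-L||X+L|\ge2L|\operatorname{Im}X|$. This covers both roots $X$.

For the second bound, compare (7.7) with the sine integral to get $|H(x)|\le C\ell e^{r|\operatorname{Im}x|}$. Then use $|\operatorname{Im}X|\le\sqrt L|\operatorname{Im}\zeta|$.

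Define an odd function $g$ by $g'(z)=\mathbb EF(z+\mathrm iZ)$. The mean value property gives $\bar g'=F$. The second bound in (7.8) gives $|g'|\le C\ell d^{r^2/2}\le\sqrt d$. Shifting the line of integration to $\operatorname{Re}\zeta=z/2$ and using the first bound gives
$$|g'(z)|\le(1-r)^{-1/2}e^{-\ell/(2r)+z^2/4}.$$
Thus $g\in\mathcal G$.

To compute the bias, let $D(x)=H(x)-1\{x>x_0\}$. Subtract from (7.7) the Dirichlet integral for the indicator, and integrate in $x$. The integral of $D$ over any interval is at most $C\int_0^\infty\min(1,\ell y^3)y^{-2}dy\lesssim\ell^{1/3}$ in absolute value. For $\mu\ge0$ and $X>0$,
$$F(\mu)=1\{\mu>t_1\}+D(X-L)+D(-X-L),\qquad t_1^2=2x_0+x_0^2/L>\ell.$$
On $[0,\sqrt\ell]$, the function $F$ is exponentially small by (7.8). Beyond this interval, $d\mu/dX=(\mu^{-2}+L^{-1})^{1/2}$ is decreasing and $O(\ell^{-1/2})$. The second mean value theorem now gives $\bar g(\mu)=(\mu-t_1)_++O(\ell^{-1/6})$, uniformly in $\mu\ge0$. So $\tau\le t_1+o(1)$. Let $r\uparrow1$. ∎

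### 7.2 Proof of Theorem 1

Apply Lemma 1(c) with $E=\Delta V$, and use Lemma 1(b) and $\|x\|_1\le\sqrt p\|x\|$. This proves the first claim.

With $y$ as in the proof of Lemma 1(c),
$$h'(V'\widehat\Theta V)^{-1}h=h'y+O(d\omega/p)=w'\Sigma_\varepsilon w+O(d\omega/p).$$
By (4.1), $\|B'w\|\lesssim1/p$. Hence $w'\Sigma_\varepsilon w=1/(pa)+O(p^{-2})$, which proves the second claim. ∎

### 7.3 Proof of Theorem 2

**Part (i).** Fix a fold $i$. By Lemma 1(c), Lemma 3 and (7.1),
$$
\|\tilde w-w\|\le(1+o_P(1))\sqrt{\frac K{K-2}}\,\frac{M\rho_T}{\sqrt{pma}}. \tag{7.9}
$$
Since $V'\tilde w=h$, Lemma 1(a) gives
$$B'(\tilde w-w)=B'V(h-V'w)+(QB)'(\tilde w-w)=O_P(\omega).$$
Let $U_*=U(B'U)^{-1}$. Then $\|U_*\|\lesssim p^{-1/2}$ and $U_*'e_t=f_t+U_*'\varepsilon_t$. Put $x_i=(I-U_*B')(\tilde w-w)$. This vector satisfies $G'x_i=0$ and obeys the bound (7.9).

Step 4 is unchanged if we replace $U$ by $U_*$ and $\tilde w$ by $w+x_i$. Hence
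$$
\hat w_i=w+x_i-U_*\hat\beta_i,\qquad\hat\beta_i=(I_q+o_P(1))\frac KT\sum_{t\in\mathcal T_i}U_*'e_te_t'(w+x_i). \tag{7.10}
$$
Given the other folds, the summands are independent with variance $O(\mathrm{MSFE}(w))$. Their mean is $U_*'\Sigma_\varepsilon x_i=O_P(\rho_T/p)$. This is $o_P((pT)^{-1/2})$, because $d^2\tau^2/p\le2\ell e^{-\ell}\to0$. Since $\mathrm{MSFE}(w)\ge1/(pM)$,
$$
\|\hat\beta_i\|^2=O_P(\mathrm{MSFE}(w)/T). \tag{7.11}
$$
So each $\hat w_i$ obeys (7.9), and so does their average. Multiply by $\sqrt p$ and use $a\ge a_0$.

**Part (ii).** We construct a prior on $\mathcal P$ under which the weights encode many signs, none of which can be learned. The final reduction is a version of Assouad's method (Tsybakov, 2009). In this proof $\epsilon$ denotes an arbitrarily small constant.

*Step 1: the base model.* Fix $m<m_1<M_1<M$, $a_0<a_1\le(a_0+m)/2$, and an integer $r\ge2$. Let $N$ be the largest multiple of $r$ with $2Nr\le p$. Form $N$ left blocks and $N$ right blocks of $r$ coordinates each.

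Let $\Theta_0$ be block diagonal, equal to $M_1I_r-(M_1-m_1)\iota_r\iota_r'/r$ on each block and to $m_1$ on the $O(1)$ leftover coordinates. On the blocks, the diagonal entries of $\Theta_0^{-1}$ are
$$v=\frac{1-1/r}{M_1}+\frac1{rm_1}.$$
For large $r$, single entries of the precision matrix are thus nearly as hard to estimate as (A.1) allows. At the same time, vectors that are constant on blocks have the small eigenvalue $m_1$.

Choose $s\in\{-1,1\}^p$, constant on blocks, with average $\bar s\to\sqrt{a_1/m_1}$. Let the first column of $B$ be $\iota-\bar ss$. Let the other columns have entries in $\{0,\pm1\}$, zero sums, and disjoint supports of size at least $p/(3q)$ inside $\{j:s_j=1\}$. The columns are orthogonal, (A.2) holds, $B's=0$, and $\Theta_0s=m_1s$.

*Step 2: the prior.* Give each block $I$ an independent uniform sign $\xi_I$. Between left block $I$ and right block $J$ allow one edge, which joins their members with index $I+J$ modulo $r$. Each vertex in a block then has $N/r$ possible edges.

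Apply Lemma 4 with $\alpha=2(1-\epsilon)dr/N$. Given the signs, draw independent amplitudes
$$\mu_{IJ}\sim(1-\alpha|\pi_i|)\delta_0+\alpha\pi_i,\qquad i=(\xi_I+\xi_J)/2,$$
where $\delta_0$ is the point mass at zero. Call the graph of nonzero amplitudes the raw graph. Prune it by deleting every edge with an endpoint of raw degree above $d-r$. On each remaining edge $(j,k)$ put
$$\mathsf A_{jk}=\mathsf A_{kj}=\zeta s_js_k\mu_{IJ},\qquad\zeta=\frac1{v\sqrt{(1+\epsilon)T}},$$
and set $\Theta_\varepsilon=\Theta_0+\mathsf A$. The entries of $\mathsf A$ are $O(\omega)$, so $\|\mathsf A\|\lesssim d\omega\to0$ and (A.1) holds.

Given the sign of its block, the raw degree of a vertex is binomial with mean $(1-\epsilon+o(1))d$. Call a vertex regular if it and all its raw neighbors have raw degree at most $d-r$. By Chernoff's inequality and a union bound over its possible edges, a vertex is irregular with probability $O(de^{-cd})$.

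*Step 3: the weights encode the signs.* Take a vertex in block $I$. Given $\xi_I$, the sum of its raw amplitudes has mean $(1-\epsilon+o(1))dt_0\xi_I$ and variance $O(d\log p)$. Pruning changes the sum only if the vertex is irregular, and then by at most $C\sqrt{\log p}$ times its raw degree. The mean square of this change is $O(d\log p)$.

Recall that $d\log p=o(d^2t_0^2)$. Extend $\xi$ to coordinates, with zeros on the leftovers. Then
$$\mathsf As=\vartheta\,s\circ\xi+o_P(\vartheta\sqrt p),\qquad\vartheta=(1-\epsilon)dt_0\zeta.$$
The signs are independent, so $G'\mathsf As=o_P(p\vartheta)$. The Woodbury formula gives $\|\Omega B\|\lesssim p^{-1/2}$ and
$$\Omega\iota=\Omega(\iota-\bar ss)+\bar s\,(m_1s+\mathsf As-\Omega BB'\mathsf As).$$
Thus $a\to a_1$ uniformly over the prior, and (A.3) holds. More precisely, $a=m_1\bar s^2+o_P(\vartheta)$, and
$$
w=\frac1{p\bar s}\Big(s+\frac\vartheta{m_1}\,s\circ\xi\Big)+o_P(\vartheta/\sqrt p). \tag{7.12}
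$$

*Step 4: no sign can be learned.* We claim that
$$
\mathbb E(\xi_IF)=o(1), \tag{7.13}
$$
uniformly over blocks $I$ and over functions $|F|\le1$ of the data and the other signs. The $e_t$ equal the $\varepsilon_t$ plus independent noise of known law, so we may suppose that the $\varepsilon_t$ are observed. By symmetry, let $I$ be a left block. Reveal all other signs and all raw amplitudes that do not involve $I$.

Let $A$ be the left–right part of $\mathsf A$. Let $\Theta_L$ and $\Sigma_R^{-1}$ be the left and right parts of $\Theta_0$. The left vector $\varepsilon_{L,t}$ has precision matrix $\Theta_L-A\Sigma_RA'$. Given $\varepsilon_{L,t}$, the right vector is $N(-\Sigma_RA'\varepsilon_{L,t},\Sigma_R)$.

Let $A_1$ be formed from the raw edges of block $I$. Let $A_0$ be formed by removing those edges and then pruning, so that $A_0$ depends only on revealed variables. If all vertices of $I$ are regular, then $A=A_0+A_1$. This event has probability $1-o(1)$.

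Define a surrogate experiment in which the left precision matrix is $\Theta_L-A_0\Sigma_RA_0'$ and the conditional law of the right vector uses $A_0+A_1$. On the regular event, the Kullback–Leibler divergence between the two samples is at most
$$CT\big(\|A_1\Sigma_RA_0'\|_F^2+\|A_1\|_F^4\big),$$
and $\|A_1\|_F^4\lesssim d^2\omega^4$.

Given all signs and $A_0$, the $N$ possible entries of $A_1$ are independent. Their means are $O(\alpha\omega)$ and their variances are $O(\alpha\omega^2)$. Therefore
$$\mathbb E\|A_1\Sigma_RA_0'\|_F^2\lesssim p\alpha^2\omega^2(d\omega)^2+\alpha\omega^2\,pd\omega^2\lesssim d^2\omega^4.$$
By (7.1), $Td^2\omega^4\to0$. Pinsker's inequality shows that the joint laws of signs, amplitudes and data in the two experiments differ by $o(1)$ in total variation.

In the surrogate experiment, $\xi_I$ is independent of the left data and the revealed variables. Condition on these. Given $\xi_I$, the right blocks are independent. Block $J$ has a sufficient statistic equal to $\mu_{IJ}$ plus Gaussian noise of variance $(\zeta^2v\sum_t\varepsilon_{jt}^2)^{-1}$, where $j\in I$ is the endpoint of its edge.

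For each of the $r$ vertices of $I$, we have $T^{-1}\sum_t\varepsilon_{jt}^2\to v$ in probability. So, with probability tending to one, all the noise variances exceed one. Lowering them to one only adds information. The statistic of block $J$ then has density $P_{(\xi_I+\xi_J)/2}$. By Lemma 4(b), the product laws for $\xi_I=1$ and $\xi_I=-1$ are at squared Hellinger distance $N\cdot o(1/p)=o(1)$. This proves (7.13).

*Step 5: the loss.* Let $\Pi$ average coordinates within blocks and set the leftovers to zero. For any estimator $\breve w$, define $y_I$ by writing $\Pi\breve w=s(1+\vartheta y_I/m_1)/(p\bar s)$ on block $I$. Let $\hat\xi_I$ be $y_I$ clipped to $[-1,1]$. Then $|y_I-\xi_I|\ge1-\hat\xi_I\xi_I$.

Apply (7.13) with $F=\hat\xi_I\hat\xi_J\xi_J$ for $J\ne I$. It shows that $(2N)^{-1}\sum_I\hat\xi_I\xi_I\to0$ in mean square. With (7.12), this gives
$$
\|\breve w-w\|_1\ge\|\Pi(\breve w-w)\|_1\ge(1-o_P(1))\frac\vartheta{\sqrt{m_1a_1}} \tag{7.14}
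$$
under the prior, uniformly over estimators.

Since $\tau\ge\sqrt\ell$, we have $\vartheta\ge(1-\epsilon)^2\rho_T/(v\sqrt{1+\epsilon})$. Take $\epsilon$ small, $r$ large, and $(m_1,M_1,a_1)$ close to $(m,M,a_0)$. Then $1/v$ is close to $M$, and the result follows. ∎

### 7.4 Proof of Theorem 3

**Part (i).** By (7.10), $B'(\hat w-w)=-K^{-1}\sum_i\hat\beta_i$. In (3.2), bound this term by (7.11). Bound the other term by $\|\hat w-w\|^2/m$, and use (7.9) for $\hat w$.

**Part (ii).** Use the prior of Section 7.3. There $\Sigma_\varepsilon\succeq(1-o(1))\Theta_0^{-1}\succeq(1-o(1))\Pi/m_1$. By (3.2), the Cauchy–Schwarz inequality and (7.14),
$$\mathcal R(\breve w)\ge(1-o(1))\frac{a_1}{m_1}\|\Pi(\breve w-w)\|_1^2\ge(1-o_P(1))\frac{\vartheta^2}{m_1^2}.$$
Choose the constants as before.

**Part (iii).** For fixed $\sigma>0$, the second term in (3.2) is $O_P(\rho_T^2/p)=o_P(1/T)$. Each summand in (7.10) is $\sigma f_tu_t$ plus a term with conditional mean $o_P(T^{-1/2})$ and conditional variance $O_P(1/p)$. Hence
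$$T\,\mathcal R(\hat w)=\Big\|T^{-1/2}\sum_{t=1}^Tf_tu_t\Big\|^2+o_P(1),$$
which converges to $\chi^2_q$.

For the lower bound, take $\Theta_\varepsilon=mI$ and $B=B_0+\iota\beta'$ with $\beta=O(T^{-1/2})$. Let the columns of $B_0$ have entries in $\{0,\pm1\}$, zero sums, and disjoint supports of size at least $p/(2q)$. These models lie in $\mathcal P$. Direct minimization gives $B'w=(I_q+mB_0'B_0)^{-1}\beta$. By (3.2),
$$\mathcal R(\breve w)\ge\frac{\|B_0'\breve w+\beta+o(T^{-1/2})\|^2}{\sigma^2+o(1)}.$$

Reveal $f_t$ and $\varepsilon_t$. What remains is the Gaussian regression with response $\beta'f_t+\sigma u_t$ and Fisher information $I_q/\sigma^2$. In it, $-B_0'\breve w$ is an estimator of $\beta$. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the local worst-case risk of its $\sqrt T$-scaled error, under any bowl-shaped loss, is asymptotically at least that of $N(0,\sigma^2I_q)$. Apply this to the loss $1\{\|\cdot\|^2>\sigma^2x'\}$ and let $x'\downarrow x$.

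**Part (iv).** By (7.10) and (7.11), the mean squared residual on $\mathcal T_i$ is
$$\frac KT\sum_{t\in\mathcal T_i}(w'e_t+x_i'\varepsilon_t)^2+O_P(\mathrm{MSFE}(w)/T).$$
Given the other folds, the cross term has mean zero, because $x_i'\Sigma w=0$. Relative to $\mathrm{MSFE}(w)$, its average is $O_P(\rho_T/\sqrt T)$, and the average of $(x_i'\varepsilon_t)^2$ is $O_P(\rho_T^2/(1+p\sigma^2))$. Finally, $\sum_t(w'e_t)^2/\mathrm{MSFE}(w)$ is $\chi^2_T$. Average over folds and apply the central limit theorem. ∎
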